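# Immersion and Invariance Stabilization of Nonlinear Systems: Solvability of the Last Step in Codimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** The last step of an immersion and invariance design asks for a globally stabilising feedback that keeps prescribed target dynamics on a prescribed manifold. We determine when this step is solvable for control-affine plants, assuming that the manifold is properly embedded, has codimension at least three, and that finitely many Lie brackets give strong accessibility along it. A continuous static solution, smooth away from the equilibrium, exists if and only if the plant has a stabiliser of that regularity whose vector field nowhere points exactly against the target field. If the manifold contains no second assignable equilibrium, any such stabiliser will do. Under additional hypotheses at the equilibrium, the solution can be taken smooth and horizontally contractive at any rate. The criterion fails in codimensions one and two, where knotting is a further obstruction.

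## I. Introduction

An immersion and invariance (I&I) design [1], [2] has two stages. In the first, the designer selects a stable target system and solves a partial differential equation that places a copy of it on a manifold in the state space of the plant. This fixes the control on the manifold. In the second, the control is extended to the whole state space so that trajectories are bounded and approach the manifold.

Wang, Forni, Ortega and Su [3] singled out the second stage as unsystematic. They proposed to carry it out by horizontal contraction [4]; see also [5]. Other sufficient conditions rest on control contraction metrics [6] or on passivity [7]. The converse results of [8] start from a closed loop in which the manifold is already transversally stable. For second-order systems on compact configuration spaces, Kvalheim [9] shows that every first-order target can be stabilised under full actuation, and finds obstructions under underactuation. Prescribing the linearisation of a global stabiliser at the equilibrium is studied in [10].

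These works leave a basic question open. Once the first stage has succeeded, does the second have a solution at all? An obvious necessary condition is that the plant can be globally stabilised by some feedback, possibly unrelated to the manifold.

We show that, in codimension at least three and under an accessibility condition, this is nearly sufficient. One only has to check that interpolating between that feedback and the prescribed control creates no equilibrium on the manifold. The check is pointwise, and it is vacuous when the manifold contains no second assignable equilibrium. No normal form, relative degree or growth condition is needed. The bound on the codimension is sharp: the conclusion fails for a curve in the state space of the triple integrator.

The proof studies trajectories that alternately slide along the manifold and follow the given stabiliser. A dimension count shows that, after a small perturbation, they can return to the manifold only a bounded number of times. This count is modelled on the general position arguments behind the unknotting theorems of Zeeman [11] and Stallings [12]. We also use a form of Coron's theorem on generic feedbacks [13], which we prove, and the converse Lyapunov theorem of [14].

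Section II states the problem and Section III the main results. Section IV applies them to systems in feedback form, and Section V concludes. Appendix A contains the counterexamples. The main results are proved in Appendices B and C.

**Notation.** Smooth means $C^\infty$. We write $\mathcal X=\mathbb R^n\setminus\{0\}$, $\nabla h$ for the Jacobian of $h$, and $Yh=\nabla h\,Y$ for the derivative along a vector field $Y$. For two input values, $[u,u']$ is the segment joining them. For two vector fields, $[Y,Y']$ is their Lie bracket.

## II. The I&I Stabilisation Procedure and Its Last Step

The plant is
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
with $f$ and $g=(g_1,\dots,g_m)$ smooth. We put $F_k=f+gk$. The first stage of I&I provides smooth maps $\alpha:\mathbb R^p\to\mathbb R^p$, $\pi:\mathbb R^p\to\mathbb R^n$, $c:\mathbb R^n\to\mathbb R^m$ and $\phi:\mathbb R^n\to\mathbb R^{n-p}$. After translating the states and the input, they satisfy the following conditions.

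- **(A1)** The origin is globally asymptotically stable (GAS) for $\dot\xi=\alpha(\xi)$, and $\pi(0)=0$, $c(0)=0$.
- **(A2)** The map $\pi$ is a proper embedding, with image $\mathcal M$, and $F_c(\pi(\xi))=\nabla\pi(\xi)\alpha(\xi)$ for all $\xi$.
- **(A3)** $\mathcal M=\phi^{-1}(0)$, and $\nabla\phi$ has rank $n-p$ on $\mathcal M$.

The last step, (A4) in [2], [3], asks for a control $v(x,z)$, equal to $c$ on $\mathcal M\times\{0\}$, under which $x$ is bounded and $z=\phi(x)$ tends to zero. In [3] it is replaced by the following condition.

- **(A4′)** There are a control $\beta(x)$ equal to $c$ on $\mathcal M$, a full-rank matrix $R(x)$ equal to $\nabla\phi$ on $\mathcal M$, a matrix $P(x)=P(x)^\top>0$ and a rate $\rho(x)>0$ such that the trajectories of $F_\beta$ are bounded and $\mathcal V=\delta x^\top R^\top PR\,\delta x$ satisfies $\dot{\mathcal V}\le-\rho\mathcal V$ along $\dot x=F_\beta(x)$, $\dot{\delta x}=\nabla F_\beta(x)\delta x$.

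In this paper a *feedback* is a continuous map $k:\mathbb R^n\to\mathbb R^m$, smooth on $\mathcal X$, with $k(0)=0$. It is a *stabiliser* if the origin is GAS for $F_k$. A *completion* is a stabiliser that equals $c$ on $\mathcal M$. A completion $\beta$ is what the I&I procedure is meant to deliver, and it satisfies (A4) with $v(x,z)=\beta(x)$.

*Remark 1.* Contraction alone does not give a completion. For $\dot x_1=-x_1+x_1^2x_2$, $\dot x_2=u$ and $\mathcal M=\{x_2=0\}$, the control $u=-x_2$ satisfies all of (A4′) except boundedness. The product $w=x_1x_2$ obeys $\dot w=w^2-2w$ and can escape in finite time. Boundedness must therefore be added to the hypotheses of [3, Proposition 3]. Our proofs use no result of [3].

## III. Solvability of the Last Step

We use the strong accessibility rank condition, only along $\mathcal M$ and with bounded bracket length.

- **(SA)** For some $\ell$, the brackets $[Y_1,[Y_2,\dots[Y_j,g_i]\dots]]$, with $0\le j<\ell$ and $Y_1,\dots,Y_j\in\{f,g_1,\dots,g_m\}$, span $\mathbb R^n$ at every point of $\mathcal M\setminus\{0\}$.

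A stabiliser $k$ *opposes the target* at $x\in\mathcal M\setminus\{0\}$ if $F_k(x)$ is a negative multiple of $F_c(x)$. Some input in $[k(x),c(x)]$ then makes $x$ an equilibrium. Hence opposition can occur only on the set of assignable equilibria
$$\mathcal E=\{x: f(x)\in\operatorname{im}g(x)\}.$$

**Proposition 1.** Assume (A1), (A2), (SA) and $n-p\ge3$.

1. A completion exists if and only if (1) has a stabiliser $k_0$ that nowhere opposes the target.
2. In particular, if $\mathcal M\cap\mathcal E=\{0\}$, a completion exists if and only if (1) has a stabiliser.
3. If $k_0$ is as in item 1 and equals $c$ on a neighbourhood of $0$ in $\mathcal M$, the completion can be chosen equal to $k_0$ near $0$.

With local hypotheses, the completion is smooth and meets the requirements of [3].

**Proposition 2.** Assume (A1)–(A3), (SA), $n-p\ge3$ and the following.

- (a) There is a smooth stabiliser $k_0$ that nowhere opposes the target, with $\nabla F_{k_0}(0)$ Hurwitz.
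- (b) $\nabla\alpha(0)$ is Hurwitz and $(\nabla f(0),g(0))$ is controllable.
- (c) The origin is isolated in $\mathcal M\cap\mathcal E$.

Then for every constant $\rho>0$ there is a smooth completion $\beta$, with $\nabla F_\beta(0)$ Hurwitz, that satisfies (A4′) with rate $\rho$ and smooth $R$, $P$. Moreover, for a smooth invertible matrix $T(x)$, the coordinate $z=T(x)\phi(x)$ satisfies $\dot z=\Lambda z$ on all of $\mathbb R^n$, where $\Lambda$ is constant and has $-\rho$ as its only eigenvalue.

*Remark 2.* The condition $\mathcal M\cap\mathcal E=\{0\}$ holds whenever $T_x\mathcal M\cap\operatorname{im}g(x)=\{0\}$ on $\mathcal M$, since at a point of $\mathcal M\cap\mathcal E$ the vector $F_c(x)$ lies in both spaces. In particular, item 2 applies whenever invariance of $\mathcal M$ determines the control uniquely at each of its points.

*Remark 3.* Appendix A shows that item 1 fails for $n-p=2$ and every $p\ge1$, and for $n-p=1$ and every $p\ge2$. Without (SA) it fails in every codimension at least three.

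## IV. Application to Systems in Feedback Form

A strict-feedback system $\dot x_i=x_{i+1}+f_i(x_1,\dots,x_i)$, with $x_{n+1}=u$, is globally feedback equivalent [15] to
$$\dot x_1=x_2,\quad\dots,\quad\dot x_{n-1}=x_n,\quad\dot x_n=u. \tag{2}$$
Backstepping handles manifolds that are graphs over the first $p$ coordinates. For arbitrary manifolds of codimension at least three, Proposition 1 reduces to a sign test.

**Proposition 3.** For (2), assume (A1), (A2) and $n-p\ge3$. A completion exists if and only if
$$y\,c(y,0,\dots,0)<0\quad\text{whenever } y\ne0 \text{ and } (y,0,\dots,0)\in\mathcal M. \tag{3}$$
If (3) and (A3) hold and $\nabla\alpha(0)$ is Hurwitz, the conclusions of Proposition 2 hold.

*Proof.* Condition (SA) holds with $\ell=n$, and $\mathcal E$ is the $x_1$-axis. Let $k$ be any stabiliser and put $b(y)=k(y,0,\dots,0)$, which is nonzero for $y\ne0$. The fields $(x_2,\dots,x_n,k(x_1,sx_2,\dots,sx_n))$, $0\le s\le1$, vanish only at $0$. Their index is $(-1)^n$ for $s=1$, as at every asymptotically stable equilibrium [16]. For $s=0$ it is $(-1)^{n-1}(\operatorname{sgn}b(1)-\operatorname{sgn}b(-1))/2$. Hence $yb(y)<0$ for $y\neq0$.

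This proves that (3) is necessary. It also shows that under (3) a linear stabiliser nowhere opposes the target, so Proposition 1 applies.

For the last claim, only (c) needs checking. If it failed, the coordinate vector $e_1$ would lie in $T_0\mathcal M$. The matrix $\nabla F_c(0)$ maps $T_0\mathcal M$ bijectively onto itself and maps $e_1$ to a multiple of $e_n$. Thus $e_n\in T_0\mathcal M$, and controllability gives $T_0\mathcal M=\mathbb R^n$, a contradiction. ∎

For a general plant, integrators at the input remove both spurious equilibria and knots.

**Proposition 4.** Assume (A1), (A2), (SA), that (1) has a smooth stabiliser, and that $n+m-p\ge3$. Then the system
$$\dot x=f(x)+g(x)w,\qquad\dot w=u',$$
with the same target and the immersion $(\pi,c\circ\pi)$, has a completion.

*Proof.* Condition (A2) holds with the control $F_cc$, and backstepping provides a stabiliser. The new manifold contains no assignable equilibrium except $0$, because $F_c\ne0$ on $\mathcal M\setminus\{0\}$.

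Put $\tilde f=f+gw$. Then $[\partial_{w_i},\tilde f]=g_i$, and for a field $Y$ on $\mathbb R^n$,
$$[g_i,Y]=[\partial_{w_i},[\tilde f,Y]],\qquad [f,Y]=[\tilde f,Y]-\textstyle\sum_iw_i[g_i,Y].$$
By induction, (SA) holds for the new system with $2\ell$ in place of $\ell$. Item 2 of Proposition 1 applies. ∎

*Example 1.* For (2) with $n\ge4$, take the target $\dot\xi=-\xi$ and prescribe the transient $x_1=h(\xi)$, with $h(0)=0$. With $D=-\xi\,d/d\xi$, the immersion is $\pi=(h,Dh,\dots,D^{n-1}h)$ and $c\circ\pi=D^nh$. Suppose that $\pi$ is a proper embedding. Then a completion exists if and only if $(-\xi)^nh(\xi)h^{(n)}(\xi)<0$ at every $\xi\ne0$ where $h',\dots,h^{(n-1)}$ all vanish. In particular, it exists if there is no such point.

## V. Conclusions

For a properly embedded manifold of codimension at least three along which (SA) holds, the last step of I&I reduces to stabilisability of the plant and a pointwise test on the assignable equilibria in the manifold. Under the local hypotheses of Proposition 2, the horizontal contraction conditions of [3] are then feasible at every rate.

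These are existence results. The proof uses converse Lyapunov functions and generic perturbations, and it gives no bound on the gain or the overshoot. Obtaining such bounds, and finding all the obstructions in codimensions one and two, remain open.

## Appendix

### A. Counterexamples

Let $\beta$ be a stabiliser, and let $\Sigma\ni0$ be a closed set such that $\Sigma\setminus\{0\}$ is a union of orbits of $F_\beta$ in $\mathcal X$. Rescale $F_\beta$ on $\mathcal X$ so that a Lyapunov function satisfies $\dot V=-V$. The resulting flow preserves $\mathbb R^n\setminus\Sigma$ and carries any two loops with a common base point into an arbitrarily small ball about $0$. This gives the following obstruction.

**(O)** If, for some ball $D$ about $0$, every component of $D\setminus\Sigma$ has abelian fundamental group, then so does every component of $\mathbb R^n\setminus\Sigma$.

**Codimension two.** Consider (2) with $n=3$. We build a knotted trajectory, in the manner of Vassiliev's holonomic knots [17]. A graph over $x_1$ in either half-plane $\pm x_2>0$ lifts to a trajectory by setting $x_3=x_2\,dx_2/dx_1$. A clockwise circle about $(10,0)$ lifts with $x_3=10-x_1$.

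Take the circles of radii $1$ and $2$ about $(10,0)$. Deform them, as graphs in the upper half-plane, so that they cross transversally three times. At each crossing the strand of larger slope lifts higher. The result is the standard two-strand diagram of a trefoil.

Cut the outer strand at its lowest point, and prolong the two ends across each other as graphs in the lower half-plane. One end comes from $x_1=+\infty$, and the other runs into the origin along $x_2=-x_1$. The one new crossing is removed by turning the knotted part over, so it does not change the knot type. Finally, add the half-line $x_2=-x_1$, $x_1\le0$.

The lift is a properly embedded long trefoil $\mathcal M$, made of the origin and two trajectories converging to it. Their velocity field defines $\alpha$ and $c$, with $\dot x_1=-x_1$ near $0$. Thus (A1), (A2) and (SA) hold. So does (A3): the angular coordinate about $\mathcal M$ represents the linking class, so it extends to the complement and serves as the argument of a map $\phi:\mathbb R^3\to\mathbb C$.

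Where the curve crosses $x_2=0$ away from the origin, $x_3=10-x_1\ne0$. Hence $\mathcal M\cap\mathcal E=\{0\}$. Yet the trefoil group is not abelian, so (O) with $\Sigma=\mathcal M$ rules out a completion.

**Codimension one.** Let $L\subset\mathbb R^3$ be the closed negative $x_1$-axis. Consider $\dot x=-x+\chi(x)u$, $u\in\mathbb R^3$, with $\chi\geq0$ smooth and vanishing exactly on $L$. Then $k_0=0$ is a stabiliser, and $L$ is invariant under every feedback.

Let $K$ be a ray from $0$ that follows the positive $x_1$-axis near $0$ and near infinity, such that $K\cup L$ is a long trefoil. Orient $K$ towards $0$. After a small perturbation its tangent is nowhere a positive multiple of $x$, since that is a condition of codimension two.

Let $N$ be a thin solid tube about $K$, closed at the origin by a convex cap of revolution that is flat near $0$. On $\mathcal M=\partial N\cong\mathbb R^2$, take a target field that runs lengthwise along the tube, then along the meridians of the cap, and equals $-x$ near $0$. Conditions (A1)–(A3) and (SA) hold, with $c=0$ near $0$. For a thin tube, $k_0$ nowhere opposes the target.

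Near $0$, the complement of $\Sigma=\mathcal M\cup L$ consists of a half-ball and a half-ball with a radius removed. But the component $\mathbb R^3\setminus(N\cup L)$ has the trefoil group. By (O), there is no completion.

**Other dimensions.** In either example, append $\dot w=u'$, $w\in\mathbb R^r$, with target and stabiliser $\dot w=-w$. This raises $p$ by $r$, preserves the codimension and creates no opposition. Obstruction (O) applies to $\Sigma\times\mathbb R^r$.

**The role of (SA).** Append the uncontrolled system $\dot w=-w$, $w\in\mathbb R^r$, to the first example and use $\mathcal M\times\{0\}$. Its codimension is $r+2$. A completion would restrict on $\{w=0\}$ to a completion of the first example.

### B. Proof of Proposition 1

A completion is itself a stabiliser that nowhere opposes the target, so only sufficiency and item 3 need proof. Part I establishes the dimension count. Parts II and III use it to change a stabiliser on a closed subset of $\mathcal M$. Part IV assembles finitely many such changes.

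Closed sets, supports and local finiteness are taken relative to $\mathcal X$. A *tolerance* is a continuous function $\varepsilon:\mathcal X\to(0,1]$ with $\varepsilon(x)\le|x|$. A strict inequality between continuous functions of $(x,u)$, valid for $x$ in a closed set and $u\in[k(x),k'(x)]$, persists for $u$ within some tolerance of this segment. We also use three standard facts.

**(F1)** [14] Let $\mathcal F$ be an upper semicontinuous set-valued map on $\mathbb R^n$ with nonempty compact convex values. Suppose that $0$ is Lyapunov stable for $\dot x\in\mathcal F(x)$, and that every maximal solution exists for all $t\ge0$ and tends to $0$. Then there is a smooth, proper, positive definite $V$ with $\nabla V(x)w<0$ for all $x\ne0$ and $w\in\mathcal F(x)$. In particular, every stabiliser has such a Lyapunov function.

**(F2)** Let $V$ be a Lyapunov function of a stabiliser $k$, and let $k'$ be a feedback with $F_{k'}V<0$ on a closed set $Z$. Take a smooth $\zeta:\mathcal X\to[0,1]$ equal to $1$ near $Z$ and supported in $\{F_{k'}V<0\}$. Then $k+\zeta(k'-k)$ is a stabiliser.

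**(F3)** Let each point $a$ of a closed set $C$ be given an open neighbourhood $U_a$. There are open sets $U^0,\dots,U^n$, each a disjoint union of open pieces contained in the sets $U_a$, and smooth functions $\theta_i\ge0$ supported in $U^i$, with $\sum\theta_i\le1$ everywhere and $\sum\theta_i=1$ on $C$. (For the pieces of $U^i$, use open stars of barycentres of $i$-simplices in the barycentric subdivision of a fine triangulation.) If $C$ is bounded away from $0$, the $\theta_i$ can be taken to vanish near $0$.

#### I. General position

**Lemma 1.** Give $\Omega=[-1,1]^{\mathbb N}$ the product topology and the uniform product measure. Let $\Psi$ map an open subset of $\Omega\times\mathbb R^{N_1}$ to $\mathbb R^{N_2}$, where $N_1<N_2$. Suppose that $\Psi$ and its first partial derivatives are continuous. Then, for almost every $\omega$, there is no $y$ with $\Psi(\omega,y)=0$ at which the vectors $\partial\Psi/\partial\omega_i$ span $\mathbb R^{N_2}$.

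*Proof.* Fix a set $J$ of $N_2$ indices. The zeros of $\Psi$ at which $\partial\Psi/\partial\omega_J$ is invertible form a $\sigma$-compact set, so their projection to $\Omega$ is measurable. With the other coordinates of $\omega$ fixed, the implicit function theorem expresses $\omega_J$ locally as a $C^1$ function of $y$. Its image is null because $N_1<N_2$. Apply Fubini's theorem and take the union over $J$. ∎

Let $\mathcal N\supset\mathcal M\setminus\{0\}$ be the open subset of $\mathcal X$ on which the brackets in (SA) span. Fix an open set $O\subset\mathcal X$ and a smooth vector field $\sigma$ on $\mathcal X$, with local flow $\varphi_s$. Let $X$ be another such field, with local flow $\psi_t$.

A *chain of length $N\geq1$* for $X$ consists of points $y_1,\dots,y_{N+1}\in\mathcal M\setminus\{0\}$ and times $t_j>0$, $s_j\in\mathbb R$ with
$$\varphi_{s_j}(\psi_{t_j}(y_j))=y_{j+1},\qquad j=1,\dots,N, \tag{4}$$
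such that each arc $\psi_{[0,t_j]}(y_j)$ contains a point of $O\cap\mathcal N$ lying on none of the other arcs. The chain is *closed* if $y_{N+1}=y_1$.

**Lemma 2.** Let $k$ be a stabiliser with Lyapunov function $V$. Within any tolerance of $k$ there is a feedback $\hat k$, equal to $k$ outside $O$, such that $X=F_{\hat k}$ satisfies $XV<0$ on $\mathcal X$, has no closed chain, and has no chain of length $p+1$.

*Proof.* Let $\chi\ge0$ be smooth on $\mathcal X$ and positive exactly on $O$. Summing over multi-indices $\gamma$, put
$$k^\omega(x)=k(x)+\chi(x)\sum_\gamma\omega_\gamma\frac{x^\gamma}{\gamma!},\qquad\omega_\gamma\in[-1,1]^m.$$
Choose $\chi$ so small that every $k^\omega$ is within the tolerance and $X=F_{k^\omega}$ satisfies $XV<0$. Trajectories of $X$ in $\mathcal X$ are then injective.

*Step 1.* Call an arc $x(t)$ of $X$ *singular* if some nonzero solution of $\dot\eta=-\nabla X^\top\eta$ satisfies $\eta^\top g(x)\equiv0$ along it. We claim that, for almost every $\omega$, no nontrivial arc in $O\cap\mathcal N$ is singular (cf. [13]).

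Along a singular arc put $u=k^\omega(x)$ and $H_Y=\eta^\top Y(x)$. Since $\eta^\top g=0$,
$$\dot x=f+gu,\qquad\dot\eta=-\Big(\nabla f+\sum_ju_j\nabla g_j\Big)^{\!\top}\eta, \tag{5}$$
and so $\dot H_Y=H_{[f,Y]}+\sum_ju_jH_{[g_j,Y]}$.

There are a bracket $Y$ and an index $i$ with $H_Y\equiv0$ and $H_{[g_i,Y]}\not\equiv0$. Otherwise, $H_Y\equiv0$ would always imply $H_{[g_j,Y]}\equiv0$ for all $j$, and hence $H_{[f,Y]}\equiv0$. Starting from the $g_j$, the covector $\eta$ would annihilate all brackets in (SA).

On a subinterval, the equation $\dot H_Y=0$ can therefore be solved as
$$u_i=\Theta\big(x,\eta,(u_j)_{j\ne i}\big),$$
where $\Theta$ is smooth on $\{H_{[g_i,Y]}\ne0\}$ and determined by $(Y,i)$. Substitute this, and $u_j=k_j^\omega(x)$ for $j\ne i$, in (5). The resulting equation for $(x,\eta)$ does not involve $k_i^\omega$.

Fix $2n+1$ distinct rational times. Let $\Psi(\omega,y)$ list the values of $k_i^\omega-\Theta$ at these times along the solution of that equation starting from $y\in\mathbb R^{2n}$. For suitable times, the singular arc gives a zero of $\Psi$ whose $2n+1$ states are distinct points of $O$. By polynomial interpolation, the derivatives of $\Psi$ with respect to the coefficients of $k_i^\omega$ span $\mathbb R^{2n+1}$ there. There are countably many choices of $Y$, $i$ and the times, so Lemma 1 proves the claim.

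*Step 2.* Write $y_j=\pi(\xi_j)$. Then (4) is a system $\Psi=0$ of $Nn\ge N(p+3)$ equations. It has $N(p+2)+p$ unknowns, or $N(p+2)$ for a closed chain. There are fewer unknowns than equations if $N=p+1$ or if the chain is closed. By Lemma 1, it suffices to show that the $\omega$-derivatives of $\Psi$ span $\mathbb R^{Nn}$ at every chain, when $\omega$ is as in Step 1.

Suppose that $(\mu_1,\dots,\mu_N)$ annihilates these derivatives. Let $\eta_j$ be the adjoint solution along $x_j(t)=\psi_t(y_j)$ with $\eta_j(t_j)=\nabla\varphi_{s_j}^\top\mu_j$. Variation of constants gives
$$\sum_j\int_0^{t_j}\chi(x_j)\,\eta_j^\top g(x_j)\,q(x_j)\,dt=0$$
for every polynomial map $q:\mathbb R^n\to\mathbb R^m$, and hence for every continuous one.

Take $q$ supported in a small ball in $O\cap\mathcal N$ that meets the $j$-th arc and no other. Since that arc is injective, $\eta_j^\top g(x_j)$ vanishes on an interval. Step 1 gives $\eta_j=0$, so $\mu_j=0$. ∎

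#### II. Elementary changes of a stabiliser

Let $Z\subset\mathcal M\setminus\{0\}$ be closed. A *clock* for a feedback $k$ on $Z$ is a smooth function $\tau$, defined near $Z$, such that
$$a_1(|x|)\le\tau(x)\le a_2(|x|),\qquad F_k\tau(x)<0\qquad(x\in Z)$$
for some class $\mathcal K_\infty$ functions $a_1,a_2$.

For a stabiliser $k$ and a feedback $k'$, write $k\to_Zk'$ if, for every tolerance $\varepsilon$, there is a stabiliser $\tilde k$ such that:

- $\tilde k=k'$ on $Z$;
- $\tilde k(x)$ is within $\varepsilon(x)$ of $[k(x),k'(x)]$ for all $x\in\mathcal X$;
- $\tilde k=k$ near $0$, provided that $k'=k$ near $0$.

**Lemma 3.** Let a stabiliser $k$ and a feedback $k'=k+d$ have a common clock $\tau$ on $Z$. Suppose that $\operatorname{supp}d$ lies in the union of disjoint open sets $U_1,U_2\subset\mathcal X$, on which there is a smooth scalar function $h$ vanishing on $Z$, such that:

- on $U_1$, $d=\theta b$ with $\theta$ scalar and $b$ vector valued, both smooth, and $(gb)h\ne0$;
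- on $U_2$, $(F_kh)(F_{k'}h)>0$.

Then $k\to_Zk'$.

*Proof.* Let $V$ be a Lyapunov function of $k$. If $d=0$ near $0$, let $\mathcal B=\{V\le r\}$, with $r>0$ so small that $\mathcal B$ misses $\operatorname{supp}d$. Otherwise let $\mathcal B=\{0\}$.

*Step 1: preparation.* On $U_1$ put $Y=gb$ and $\lambda=-F_kh/Yh$. Cover the closed set $Z\cap U_1\cap\operatorname{supp}d$ by a locally finite family of open balls with closures in $U_1\setminus\mathcal B$. Since $F_k\ne0$ on $\mathcal X$, we can take each ball so small that, with $a$ its centre,
$$F_kF_k|x-a|^2>0\quad\text{on its closure}. \tag{6}$$
Let $G$ be the union of the balls. Define $\sigma=F_k+\zeta\lambda Y$ on $\mathcal X$, where $\zeta$ is a cutoff supported in $U_1$ and equal to $1$ near $\overline G$.

We may assume that
$$\lambda,\ \sigma\lambda,\ \dots,\ \sigma^n\lambda\ \text{ have no common zero in }G\cap\{\sigma\ne0\}. \tag{7}$$
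To arrange this, let $\chi_0$ be a sum of small bump functions, each positive exactly on one of the balls. Let $q$ be a polynomial of degree at most $n$. Replace $k$ by $k+\chi_0qb$ and $\theta$ by $\theta-\chi_0q$. This leaves $k'$ and $\sigma$ unchanged and replaces $\lambda$ by $\lambda-\chi_0q$.

At a point of $G$, the $n$-jet of $\chi_0q$ ranges over all $n$-jets. By Lemma 1, with $n$ unknowns and $n+1$ equations, (7) holds for almost every $q$ with coefficients in $[-1,1]$. For small $\chi_0$, the change is within any tolerance, $V$ remains a Lyapunov function and $\tau$ remains a clock. Since $\chi_0$ is flat on $\partial G$, inequality (6) remains true at points of $\partial G$. Note that $d=0$ on $Z\setminus(G\cup U_2)$.

*Step 2: a differential inclusion.* Apply Lemma 2 with this $\sigma$ and $O=\mathcal X\setminus(Z\cup\mathcal B)$. It gives $\hat k$ and $X=F_{\hat k}$, with $X=F_k$ on $Z$. Consider
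$$\dot x\in\mathcal F(x)=\begin{cases}\operatorname{conv}\{F_k(x),F_{k'}(x)\},&x\in Z,\\ \{X(x)\},&x\notin Z.\end{cases} \tag{8}$$
The map $\mathcal F$ is upper semicontinuous on $\mathbb R^n$, with compact convex values.

Let $x(t)$ be a solution. At almost every time at which $x\in Z\cap(U_1\cup U_2)$, the derivative of $h(x(t))$ is zero. In $U_2$ this is impossible. In $U_1$ it forces $\dot x=F_k+\lambda Y$, and outside $G$ also $\lambda=0$, because $d=0$ there. On the rest of $Z$ we have $\dot x=F_k=\sigma$. Consequently,
$$\dot x=\sigma(x)\ \text{ a.e. on }\{x\in Z\},\qquad\dot x=X(x)\ \text{ a.e. on }\{x\notin Z\cap G\}. \tag{9}$$
In particular, an arc of a solution that lies in $Z$ is a trajectory of $\sigma$.

An *excursion* of a solution is a nontrivial subarc with both endpoints in $Z$ and no other point in $Z$. In Steps 3 and 4, solutions are defined on compact intervals and avoid $\mathcal B$. We show that they have at most $p$ excursions.

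*Step 3: finite concatenations.* Call a solution *tame* if it is a finite concatenation of arcs of $X$ and arcs lying in $Z$.

Every excursion is an arc of $X$ and contains points of $O\cap\mathcal N$ near its ends. By uniqueness for $X$, two excursions either trace the same arc or have disjoint interiors.

A single arc of $X$ has at most $p$ excursions. Otherwise, cutting it at the starting points of $p+1$ of them would give a chain of length $p+1$ with all $s_j=0$. Hence a tame solution has finitely many excursions, and it follows $\sigma$ between consecutive ones.

Suppose that it has at least $p+1$. If the first $p+1$ trace distinct arcs, they form a chain of length $p+1$. If not, the first repetition gives a closed chain. Lemma 2 excludes both, so a tame solution has at most $p$ excursions.

*Step 4: every solution is tame.* We differentiate at accumulation points of switchings, as in the study of chattering [18]. Let $\Gamma$ be the closed set of times having no neighbourhood on which the solution is tame. By compactness, it suffices to show that $\Gamma$ is empty.

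First, $\Gamma$ has no isolated point. On either side of such a point $t$, sufficiently near it, Step 3 allows at most $p$ excursions that do not reach $t$. The set of times with $x\notin Z$ then has finitely many components near $t$, so the solution is tame there.

Second, $x(\Gamma)\subset Z\cap\overline G\cap\{\lambda=0\}$. Away from $Z\cap\overline G$, the solution follows $X$, by (9). Near a point of $Z\cap\overline G$ with $\lambda\ne0$ we have $Xh\ne0$, so Rolle's theorem excludes excursions. The nearby times with $x\in Z$ then form an interval, and the solution is tame there.

Thus $X=\sigma=F_k$ on $x(\Gamma)$. By (9), the solution is differentiable at each time in $\Gamma$, with this common value as its derivative. Let $J$ be an open interval. Since $\Gamma$ has no isolated point, we obtain, for every smooth function $w$,
$$w=0\text{ on }x(\Gamma\cap J)\quad\Longrightarrow\quad\sigma w=F_kw=0\text{ on }x(\Gamma\cap J). \tag{10}$$

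By repeated use of (10), all $\sigma^j\lambda$ vanish on $x(\Gamma)$. There $\sigma=F_k\ne0$, so (7) gives $x(\Gamma)\subset\partial G$. Hence $x(\Gamma)$ is covered by the boundary spheres of finitely many of the balls.

If $\Gamma\ne\emptyset$, one of the corresponding closed subsets of $\Gamma$ has nonempty interior in $\Gamma$. So a nonempty set $x(\Gamma\cap J)$ lies on one sphere, with centre $a$. Two applications of (10) give $F_kF_k|x-a|^2=0$ on it, contrary to (6). Hence $\Gamma=\emptyset$.

*Step 5: stability.* A time interval on which a solution avoids $\mathcal B$ now splits into at most $2p+3$ subintervals. On each, either the solution follows $X$ and $V$ decreases, or it lies in $Z$ and $\tau$ decreases. Composing the corresponding estimates gives one function $\kappa\in\mathcal K_\infty$ such that
$$|x(t)|\le\kappa(|x(s)|)\quad\text{whenever } x \text{ avoids }\mathcal B\text{ on }[s,t]. \tag{11}$$

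If $\mathcal B=\{0\}$, then (11) shows that no solution leaves $0$ and that $0$ is stable. Otherwise $\mathcal F=\{X\}$ near $\mathcal B$, so $\mathcal B$ is forward invariant, $0$ is stable, and solutions in $\mathcal B$ tend to $0$.

A maximal solution that never meets $\mathcal B$ is bounded by (11), so it exists for all $t\ge0$. Eventually it either follows $X$ or stays in $Z$. In both cases it tends to $0$. In the second case this holds because $\dot\tau$ is bounded above by a negative constant on each compact subset of $Z$.

By (F1), the inclusion (8) has a smooth Lyapunov function. It decreases along $F_{\hat k}$ on $\mathcal X$ and along $F_{\hat k+d}$ on $Z$. Applying (F2) to $\hat k$ and $\hat k+d$ gives the required $\tilde k$. If $d=0$ near $0$, none of the changes affects $\mathcal B$. ∎

#### III. Arbitrary changes with a common clock

**Lemma 4.** If a stabiliser $k$ and a feedback $k'$ have a common clock $\tau$ on a closed set $Z\subset\mathcal M\setminus\{0\}$, then $k\to_Zk'$.

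*Proof.* Let $Z_j$ be the set of points of $Z$ at which $Y_1\cdots Y_rw=0$ for every smooth $w$ vanishing on $\mathcal M$, every $r<j$, and all $Y_1,\dots,Y_r\in\{f,g_1,\dots,g_m\}$. These sets are closed and decreasing. We have $Z_1=Z$, and $Z_{\ell+1}=\emptyset$ by (SA). We prove $k\to_{Z_j}k'$ by descending induction on $j$. The case $j=\ell+1$ is trivial.

Let $\varepsilon$ be a tolerance so small that $\tau$ decreases on $Z$ for every input within $\varepsilon$ of $[k,k']$. The induction hypothesis, followed by (F2), gives a stabiliser $k^\flat$ within $\varepsilon/2$ of $[k,k']$ that equals $k'$ on a neighbourhood of $Z_{j+1}$. Put
$$d=k'-k^\flat,\qquad C=Z_j\cap\operatorname{supp}d,\qquad\delta=\varepsilon/(4n+8).$$

Each $a\in C$ lies outside $Z_{j+1}$. So there is a function $h=Y_2\cdots Y_jw$, vanishing on $Z_j$, for which $(fh,g_1h,\dots,g_mh)(a)\ne0$. Choose a neighbourhood $U_a$ and a vector $e\in\mathbb R^m$ as follows.

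1. If some $g_ih(a)\ne0$, choose them so that, on $U_a$, $|e|<\delta$ and $\big(g(d/2\pm e)\big)h\ne0$ for both signs.
2. Otherwise $fh(a)\ne0$. Put $e=0$, and choose $U_a$ so that $(f+gu)h\ne0$ there for all $u$ within distance $1$ of $[k^\flat(x),k'(x)]$.

Apply (F3). Each piece of $U^i$ inherits $h$, $e$ and the case number from one set $U_a$ containing it. This defines a smooth $h_i$ and a locally constant $e_i$ on $U^i$, and splits $U^i$ into two open sets according to the case.

Starting from $k^\flat$, apply Lemma 3 on $Z_j$, with tolerance $\delta$, successively to the $2n+2$ increments
$$\theta_i(d/2+e_i),\qquad\theta_i(d/2-e_i),\qquad i=0,\dots,n.$$
At each point, each application adds a fraction of its increment and an error of size at most $\delta$. Since $\sum\theta_i\le1$, every feedback that occurs is within $(2n+4)\delta=\varepsilon/2$ of $[k^\flat,k']$, and hence within $\varepsilon$ of $[k,k']$. So $\tau$ remains a common clock, and cases 1 and 2 supply the other hypotheses of Lemma 3 at each application.

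On $Z_j$ the increments are added exactly, and their sum is $d$. The final stabiliser therefore equals $k'$ on $Z_j$. If $k'=k$ near $0$, then $d$ and the $\theta_i$ vanish near $0$, and nothing is changed there. ∎

#### IV. Construction of the completion

Let $k_0$ be a stabiliser that nowhere opposes the target. Let $k_1$ be a feedback equal to $c$ on $\mathcal M$. In the situation of item 3, use a cutoff to choose $k_1=k_0$ near $0$. Put $d=k_1-k_0$ and $C=\mathcal M\cap\operatorname{supp}d$.

A Lyapunov function of the target, transported by $\pi$ and extended smoothly, is a clock $W$ for $k_1$ on $\mathcal M\setminus\{0\}$. It need not be a clock for $k_0$. We first bring $k_0$ close to $k_1$ on $\mathcal M$ by means of local clocks.

For $a\in C$, the vectors $F_{k_0}(a)$ and $F_{k_1}(a)$ are nonzero and not opposite. So some covector $\eta_a$ is negative on both. On a small neighbourhood $U_a$, the function
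$$\tau_a(x)=|a|+\eta_a^\top(x-a)$$
lies between $|x|/2$ and $2|x|$ and decreases along both fields.

Apply (F3) and put $C_i=\mathcal M\cap\operatorname{supp}\theta_i$. The pieces of $U^i$ are disjoint, so the functions $\tau_a$ combine into a common clock $\tau^i$ for $k_0$ and $k_1$ on $C_i$. Choose a tolerance $\varepsilon$ so small that:

- each $\tau^i$ decreases on $C_i$ for all inputs within $(n+1)\varepsilon$ of $[k_0,k_1]$;
- $W$ decreases on $\mathcal M\setminus\{0\}$ for all inputs within $(n+1)\varepsilon$ of $k_1$.

Set $k^{(0)}=k_0$. For $i=0,\dots,n$, apply Lemma 4 on $C_i$ to $k^{(i)}$ and $k^{(i)}+\theta_id$, with clock $\tau^i$ and tolerance $\varepsilon$. Call the result $k^{(i+1)}$. It equals $k^{(i)}+\theta_id$ on $C_i$, and it is within $\varepsilon$ of this feedback on the rest of $\mathcal M$, where $\theta_i=0$. By induction,
$$\Big|k^{(i)}-k_0-\sum_{l<i}\theta_ld\Big|\le i\varepsilon\quad\text{on }\mathcal M\setminus\{0\}.$$
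This bound justifies each application of Lemma 4.

Thus $k^{(n+1)}$ is within $(n+1)\varepsilon$ of $k_1$ on $\mathcal M\setminus\{0\}$, so $W$ is a common clock for these two feedbacks. A last application of Lemma 4, with $Z=\mathcal M\setminus\{0\}$, gives a stabiliser equal to $c$ on $\mathcal M$. If $k_1=k_0$ near $0$, each of these finitely many steps leaves the feedback unchanged near $0$. ∎

### C. Proof of Proposition 2

#### I. A local completion

Put $A=\nabla f(0)$, $B=g(0)$, $\Pi=\nabla\pi(0)$, $\Phi=\nabla\phi(0)$ and $A_c=\nabla F_c(0)$. By (A2), $A_c\Pi=\Pi\nabla\alpha(0)$. Since $\ker\Phi=\operatorname{im}\Pi$, we have $\Phi A_c=\bar A\Phi$ for some $\bar A$. The quotient pair $(\bar A,\Phi B)$ is controllable by (b).

Choose $L$ so that $\Lambda=\bar A+\Phi BL$ has $-\rho$ as its only eigenvalue, and set $k_1=c+L\phi$. Then $k_1=c$ on $\mathcal M$ and $\Phi\nabla F_{k_1}(0)=\Lambda\Phi$. The matrix $\nabla F_{k_1}(0)$ is Hurwitz, because its eigenvalues are those of $\nabla\alpha(0)$ and $\Lambda$.

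#### II. A smooth global completion

We join $k_1$ to $k_0$; compare [10]. For $i=0,1$, let $K_i=\nabla k_i(0)$, and choose $Q_i>0$ with $(A+BK_i)Q_i+Q_i(A+BK_i)^\top<0$. By convexity, the same inequality holds for
$$Q_s=(1-s)Q_0+sQ_1,\qquad K_s=\big((1-s)K_0Q_0+sK_1Q_1\big)Q_s^{-1},\qquad0\le s\le1.$$
Put $k_s(x)=K_sx+(1-s)(k_0(x)-K_0x)+s(k_1(x)-K_1x)$.

Let $s:\mathbb R^n\to[0,1]$ be smooth with $|x||\nabla s|\le\delta$. Under the feedback $\bar k(x)=k_{s(x)}(x)$, the function $V=x^\top Q_{s(x)}^{-1}x$ satisfies
$$\dot V\le-c_1|x|^2+c_2(\delta+|x|)|x|^2\qquad(|x|\le1),$$
with constants $c_1,c_2>0$ independent of the function $s$ and of $\delta$.

Fix $\delta$ and an ellipsoid $D=\{x^\top Q_0^{-1}x\le r\}$ so small that this bound applies and is negative on $D\setminus\{0\}$, and that $D\cap\mathcal M\cap\mathcal E=\{0\}$. Taking a slowly varying function of $\log|x|$, choose $s$ equal to $1$ near $0$ and supported in the interior of $D$.

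Then $D$ is forward invariant and $V$ is a Lyapunov function on it. Every trajectory enters $D$, since $\bar k=k_0$ outside it. So $\bar k$ is a stabiliser. It nowhere opposes the target, by (a) and the choice of $D$. Item 3 of Proposition 1 gives a completion $\beta$ equal to $k_1$ near $0$. In particular, $\beta$ is smooth and $\nabla F_\beta(0)$ is Hurwitz.

#### III. Horizontal contraction

We use the standard limit construction of linearising coordinates; see, e.g., [19]. Let $\psi_t$ be the flow of $F_\beta$. The map $F_\beta\phi$ vanishes on $\mathcal M$. By Hadamard's lemma and a partition of unity, $F_\beta\phi=H(x)\phi$ for a smooth matrix $H$. Differentiating at $0$ gives $H(0)=\Lambda$.

Define $T_t(x)$ by
$$\partial_tT_t=e^{-\Lambda t}\big(H(\psi_t(x))-\Lambda\big)e^{\Lambda t}\,T_t,\qquad T_0=I, \tag{12}$$
so that $e^{-\Lambda t}\phi(\psi_t(x))=T_t(x)\phi(x)$.

The origin is GAS with Hurwitz Jacobian. By induction on the variational equations, $\psi_t$ and each of its $x$-derivatives decay exponentially, locally uniformly in $x$. Conjugation by $e^{\Lambda t}$ grows only polynomially, because $\Lambda+\rho I$ is nilpotent. Hence the coefficient in (12) and all its $x$-derivatives decay exponentially. It follows that $T_t$ converges, with all derivatives, to a smooth matrix $T$. It is invertible by Liouville's formula.

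The map $z=T\phi=\lim_{t\to\infty}e^{-\Lambda t}\phi\circ\psi_t$ satisfies $z\circ\psi_t=e^{\Lambda t}z$. Therefore
$$\nabla z(\psi_t(x))\nabla\psi_t(x)=e^{\Lambda t}\nabla z(x). \tag{13}$$
Since $\nabla z(0)=\Phi$ has full rank and $\psi_t(x)\to0$, the matrix $\nabla z$ has full rank everywhere.

Choose $P_0=P_0^\top>0$ with $\Lambda^\top P_0+P_0\Lambda\le-\rho P_0$, and set
$$R=T^{-1}\nabla z,\qquad P=T^\top P_0T.$$
Then $R$ has full rank and equals $\nabla\phi$ on $\mathcal M$. With $\delta z=\nabla z\,\delta x$, we have $\mathcal V=\delta z^\top P_0\delta z$, and (13) gives $\dot{\delta z}=\Lambda\delta z$. Thus $\dot{\mathcal V}\le-\rho\mathcal V$. Trajectories are bounded because $\beta$ is a stabiliser, so (A4′) holds. ∎
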